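# How Many Bits per Sample Does Learning from Quantized Data Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning agent trains a model with $h$ parameters on $n$ samples of dimension $d$, and each sample reaches it through an $r$-bit message. Hanna, Ezzeldin, Fragouli and Diggavi showed that, if the gradient is Lipschitz in the data, about $4d\log_2h$ bits per sample preserve the rate $O(1/\sqrt n)$. We determine the best possible rate for smooth convex losses, for all $d\ge3$ and all $h,r,n$, up to universal constants and a lower-order smoothness term. It is

$$\sqrt{\frac{1+M^{1-2/d}\,2^{-2r/d}}{n}},\qquad M=\min\Big\{\frac hr,\ \sqrt{\frac{nd}{r}},\ n\Big\}.$$

This fixes the number of bits needed for the unquantized rate up to an additive $O(d)$. That number is less than one eighth of the earlier bound, and it stays bounded as $h\to\infty$. The lower bound covers biased and adaptive quantizers. We also give an unbiased quantizer of order-optimal variance, which applies to non-convex losses too, and a variable-length quantizer that needs only $6d+2$ bits on average.

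## I. Introduction

Suppose that sensors observe data and report to a central agent that trains a model. The uplink is narrow, so each observation must be described in $r$ bits. A sensor could quantize its stochastic gradient, but keeping the usual convergence rate then takes a number of bits proportional to the model dimension $h$. Hanna, Ezzeldin, Fragouli and Diggavi [1] observed that the gradient is a function of a data point, whose dimension $d$ is often far below $h$. When this function is Lipschitz, their scheme $\mathtt{DaQuSGD}$ converges at rate $O(1/\sqrt n)$ using

$$1+\log_2h+2\log_2(h\sqrt d)+2d\log_2\big(e(1+h^2/2)\big)\ \ge\ 4d\log_2h \tag{1}$$

bits per sample [1, Theorem 2 and Corollary 2]. This leaves open whether the factor $\log h$ is needed, and what can be achieved with a smaller budget.

We answer both questions by looking at the data at all resolutions. Coarse resolutions have few cells, and hashing handles them. Fine resolutions change the gradient only slightly, and a noisy description of that change is enough. One intermediate resolution determines the rate.

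The contributions are as follows.

- We find the minimax error for smooth convex losses as a function of $n,d,h,r$ (Theorem 3).
- For $h\ge2d$, we show that

$$r^\star=\Big(\frac d2-1\Big)\log_2\min\Big\{\frac{h/d}{\log_2(h/d)},\ \sqrt{\frac{n}{\log_2n}}\Big\} \tag{2}$$

  bits suffice for the unquantized rate. With $r^\star-jd$ bits, every protocol loses a factor of order at least $2^j$ (Corollary 1).
- We construct a memoryless unbiased $r$-bit quantizer whose worst-case variance is optimal up to a constant for every $r$. It reduces the communication in both the convex and the non-convex guarantee of [1] (Theorem 1).
- We show that the logarithm in (2) comes from the fixed message length. With variable length, $6d+2$ bits on average suffice, and the nodes need not know the model (Theorem 2).

These results concern uplink communication. The optimal fixed-length schemes use shared randomness and computation exponential in $d$, and we have not optimized constants. Remark 2 gives a polynomial-time scheme that uses somewhat more bits. For non-convex losses we prove only upper bounds on the convergence rate.

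**Related work:** The closest work is [1]. Its only lower bound is logarithmic and concerns unbiased quantizers for one example. We know of no later improvement of (1). For gradients with no structure, quantizers and lower bounds appear in [2]–[5]. The error there is of order $\sqrt{h/(rn)}$ for $r\le h$, even with adaptive quantization [4]. Theorem 3 recovers this rate when $d\ge h$.

Several of our tools are borrowed. Removing bias by sampling a random resolution is the method of Rhee and Glynn [6], and Zukerman, Hamoud and Levy [7] applied it to gradient compressors. Błasiok, Bun, Nikolov and Steinke [8] combined a chain of nets with projection and multiplicative weights for private mean estimation. Multiscale methods for density estimation under bit constraints appear in [9]. Answering gradient queries from a multiplicative-weights estimate of the data distribution is due to Ullman [10], building on [11]. Adapting the code to the frequent symbols of a distribution is used in [12]. Our tracking scheme stops updating a weight once it becomes large and passes that symbol to a hash code, which avoids a logarithmic loss.

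Our lower bound follows the Fisher information method of Barnes, Han and Özgür [13]. Their $O(r)$ information bound assumes sub-Gaussian scores. Our hard instance must have few support points in order to fit into $\mathbb R^d$, so its scores are not sub-Gaussian with a useful constant. We prove the information bound directly for a random point set.

**Notations:** We write $\log$ for the base-2 logarithm, $\|\cdot\|$ for the Euclidean norm, and $[N]=\{1,\dots,N\}$. The letters $c,C$ denote positive universal constants that may change between lines.

## II. Setup

We use the model of [1]. Data lie in a set $\mathcal Z\subseteq\mathbb R^d$ with $\|z\|\le B$, and $d\ge3$ throughout. Models lie in a compact convex set $\mathcal W\subseteq\mathbb R^h$ of diameter at most $D$. The risk is $L(w)=\mathbb E_{z\sim P}\,\ell(w,z)$. The loss $\ell\ge0$ is known to everyone. The distribution $P$, for example the empirical distribution of a dataset of any size, is unknown.

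**Assumptions on the loss function.** The gradient $g_z(w)=\nabla_w\ell(w,z)$ satisfies

$$\|g_z(w)-g_z(w')\|\le C_w\|w-w'\|,\qquad \|g_z(w)-g_{z'}(w)\|\le C_z\|z-z'\|. \tag{3}$$

The loss is convex in $w$ unless stated otherwise. In constructions and proofs we rescale $z$ and $\ell$ so that $B=C_z=1$.

**Quantization.** At time $j\in[n]$, a node draws a fresh sample $z^{(j)}\sim P$ and sends $r\ge1$ bits. As in [1], the downlink is not charged. The message may therefore depend on $z^{(j)}$, on all earlier messages, and on shared and private randomness. After $n$ messages the agent outputs $\widehat w\in\mathcal W$. The minimax error is

$$\mathcal E(n,d,h,r)=\sup_{\mathcal Z,\mathcal W,\ell}\ \inf_{\text{protocols}}\ \sup_P\ \Big(\mathbb E L(\widehat w)-\min_{\mathcal W}L\Big).$$

Our bounds are expressed through

$$V(M)=1+M^{1-2/d}2^{-2r/d},\qquad M_n=\min\Big\{\frac hr,\sqrt{\frac{nd}r},n\Big\}. \tag{4}$$

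The model in [1] also lets a node stay silent. This is worth at most one bit, and so changes $V(M_n)$ by at most a constant factor.

## III. Preliminaries and motivation

### A. Convergence with inexact gradients

We use the accelerated stochastic method of Lan [14], allowing an extra error term as in [15]. Appendix A states the method and proves the following bound.

**Lemma 1.** *Suppose that in round $t\in[T]$ the method queries $y_t\in\mathcal W$ and receives $\nabla L(y_t)+\xi_t+e_t$. Suppose that $\xi_t$ has mean zero given the earlier rounds, and that $\mathbb E\|\xi_t\|^2\le\sigma^2$ with $\sigma>0$. Then its output satisfies*

$$\mathbb EL(w_T)-\min_{\mathcal W}L\le\frac{4C_wD^2}{T^2}+\frac{3\sigma D}{\sqrt T}+\frac{2D}T\sum_{t=1}^T\mathbb E\|e_t\|.$$

### B. Three elementary quantizers

The first quantizer below uses signs of Gaussian projections, as in [16]. The second uses random hashing, as in [17]. The third extends the first to unbounded inputs. The proofs are in Appendix B.

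**Lemma 2.** *With shared randomness and $r$ bits, the agent can obtain an unbiased estimate of each of the following.*

1. *A vector $v\in\mathbb R^h$ with $\|v\|\le1$ held by the node. The second moment is at most $1+2h/r$.*
2. *The vector $v_i\mathbf 1\{i\in H\}$, where the node holds a symbol $i$ from a finite alphabet, and the agent knows a set of symbols $H$ and vectors $(v_j)_{j\in H}$ of norm at most 1. The second moment is at most $1+2|H|2^{-r}$.*
3. *An arbitrary vector $x\in\mathbb R^r$ held by the node. The second moment is at most $2(1+\|x\|)^3$.*

### C. Where the rate comes from

The following heuristic explains (4). At resolution $\delta$, the data space has about $\delta^{-d}$ cells, and the gradient changes by about $\delta$ between neighbouring cells. The better of the first two quantizers conveys this change with variance about

$$\delta^2\min\{h/r,\ \delta^{-d}2^{-r}\}.$$

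For $d\ge3$ this peaks when the two terms are equal, where its value is $V(h/r)-1$. When $h$ is very large, a small bias is cheaper than this variance, and $h/r$ is replaced by $\sqrt{nd/r}$.

## IV. Multiscale quantization ($\mathtt{MultiQ}$)

Table I compares the schemes of this section and the next with earlier ones.

**Table I.** Bits per sample that give error $O(1/\sqrt n)$, for $h\ge2d$.

| Method | Bits per sample | Nodes use the model |
|---|---|---|
| Gradient quantization [2], [3] | $O(h)$ | yes |
| $\mathtt{DaQuSGD}$ [1] | about $4d\log h$ | yes |
| $\mathtt{MultiQ}$ | $(\frac d2-1)\log\frac{h/d}{\log(h/d)}$ | yes |
| $\mathtt{MultiQ}$ with $\mathtt{Track}$ | $r^\star$, optimal up to an additive $O(d)$ | yes |
| Variable-length quantizer | $6d+2$ on average | no |

### A. Decomposing the gradient

Fix $z_0\in\mathcal Z$ and let $\mathcal N_0=\{z_0\}$. For $k\ge1$, let $\mathcal N_k$ be a maximal subset of $\mathcal Z$ whose points are more than $2^{1-k}$ apart. Let $\pi_k(z)$ be a point of $\mathcal N_k$ nearest to $z$. Then $\|z-\pi_k(z)\|\le2^{1-k}$ for all $k\ge0$.

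A *level-$k$ symbol* is a pair $(u,u')\in\mathcal N_{k-1}\times\mathcal N_k$ with $\|u-u'\|\le6\cdot2^{-k}$. Each $z$ has the symbol $i_k(z)=(\pi_{k-1}(z),\pi_k(z))$.

A ball of radius $R$ contains at most $(1+2R/\epsilon)^d$ points that are $\epsilon$-separated. Hence $|\mathcal N_k|\le2^{(k+1)d}$, each $u'$ occurs in at most $4^d$ symbols, and each $u$ occurs in at most $7^d$. Adding dummy symbols, we obtain an alphabet $\mathcal I_k$ with

$$|\mathcal I_k|=2^{(k+3)d}.$$

For $i=(u,u')$ put $v_{k,i}(w)=2^k(g_{u'}(w)-g_u(w))/6$, and put $v_{k,i}=0$ for dummy symbols. By (3), $\|v_{k,i}(w)\|\le1$ and

$$g_z(w)=g_{z_0}(w)+6\sum_{k\ge1}2^{-k}v_{k,i_k(z)}(w). \tag{5}$$

### B. Fixed-length messages

For a parameter $M>0$ define

$$\sigma_k^2=1+2\min\{M,|\mathcal I_k|2^{-r}\},\qquad \Sigma=\sum_{k\ge1}2^{-k}\sigma_k,\qquad q_k=2^{-k}\sigma_k/\Sigma.$$

> **Algorithm 1: $\mathtt{MultiQ}$.** The input is $w$, $M$, and an $r$-bit quantizer for each level.
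> 1. Using shared randomness, draw a level $k$ with probability $q_k$.
> 2. The node applies the level-$k$ quantizer to $i_k(z)$, and the agent decodes a vector $\widehat v$.
> 3. The agent outputs $\widehat g=g_{z_0}(w)+6\cdot2^{-k}\widehat v/q_k$.

**Lemma 3.** *Suppose that, on input $i$, the level-$k$ quantizer has mean $u_{k,i}$ and second moment at most $\sigma_k^2$. Then for every $z$,*

$$\mathbb E[\widehat g\mid z]=g_{z_0}(w)+6\sum_{k\ge1}2^{-k}u_{k,i_k(z)},\qquad \mathbb E\big[\|\widehat g-g_{z_0}(w)\|^2\mid z\big]\le CV(M).$$

*Proof.* Averaging over $k$ gives the mean, and bounds the second moment by $36\sum_k4^{-k}\sigma_k^2/q_k=36\Sigma^2$. Let the real number $k_*$ solve $2^{(k_*+3)d}=2^rM$, so that $2^{-k_*}\sqrt M=8\sqrt{V(M)-1}$. Then

$$2^{-k}\min\{M,|\mathcal I_k|2^{-r}\}^{1/2}=2^{-k_*}\sqrt M\cdot\begin{cases}2^{-(k-k_*)},&k\ge k_*,\\ 2^{-(k_*-k)(d/2-1)},&k<k_*.\end{cases}$$

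Since $d/2-1\ge1/2$, summing the two geometric series gives $\Sigma\le C\sqrt{V(M)}$. ∎

**Theorem 1.** *Under (3), for every $r\ge1$ there is a memoryless $r$-bit quantizer with*

$$\mathbb E[\widehat g\mid z]=g_z(w),\qquad \mathbb E\|\widehat g-\nabla L(w)\|^2\le\widehat\sigma^2:=C(C_zB)^2V(h/r).$$

*It gives the following guarantees.*

1. *For convex losses, $n$ samples give error at most $3\widehat\sigma D/\sqrt n+4C_wD^2/n^2$.*
2. *Let $\ell$ be possibly non-convex, let (3) hold on all of $\mathbb R^h$, and let $L(w_1)-\inf L\le D_0$. Then SGD with a suitable constant step size satisfies*

$$\frac1n\sum_{t=1}^n\mathbb E\|\nabla L(w_t)\|^2\le2\widehat\sigma\sqrt{\frac{2C_wD_0}n}+\frac{2C_wD_0}n.$$

*Proof.* Take $M=h/r$. At levels with $|\mathcal I_k|\le2^rM$, use Lemma 2(2) with $H=\mathcal I_k$. At the other levels, apply Lemma 2(1) to $v_{k,i_k(z)}(w)$. Lemma 3 and (5) give unbiasedness. They also give the variance bound, because the variance is at most the second moment about $g_{z_0}(w)$. Part 1 is Lemma 1 with $T=n$ and $e_t=0$. Part 2 is the SGD theorem quoted in Appendix A. ∎

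**Remark 1 (The variance is optimal).** Suppose that every instance had an unbiased $r$-bit quantizer of variance at most $\sigma^2$. Lemma 1 would give $\mathcal E\le3\sigma D/\sqrt n$ when $C_w=0$. Theorem 3 below, with $n\ge h^2$, then forces $\sigma^2\ge c(C_zB)^2V(h/r)$.

**Remark 2 (A polynomial-time scheme).** Let $\mathcal Z$ be the whole ball and $h\ge d$. One can keep the two-step design of [1] and change its parameters and correction step. Round $z$ towards zero on a grid of side $B/\sqrt h$ to obtain $z_Q$. By a volume bound, the ball contains at most $(8\pi eh/d)^{d/2}$ grid points. The residual $g_z(w)-g_{z_Q}(w)$ has norm at most $C_zB\sqrt{d/h}$, and we send it with $d$ bits by Lemma 2(1). The resulting estimate is unbiased, has variance $O((C_zB)^2)$, and uses at most $\frac d2\log(h/d)+5d$ bits.

### C. Variable-length messages

**Theorem 2.** *There is a prefix-free encoder of expected length $6d+2$ that depends on neither $\ell$ nor $w$ and uses no shared randomness. From its output, the agent can form for every $w$ an unbiased estimate of $\nabla L(w)$ with variance at most $54(C_zB)^2$. Both parts of Theorem 1 therefore hold with $\widehat\sigma^2=54(C_zB)^2$.*

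*Proof.* The node draws an integer $J\ge1$ with $\Pr(J\ge k)=2^{1-k}$, so that $\mathbb EJ=2$ and $\mathbb EJ^2=6$. It sends $\pi_1(z),\dots,\pi_J(z)$. Given $\pi_{k-1}(z)$, there are at most $7^d$ choices for $\pi_k(z)$. Each level thus costs $3d$ bits, plus one bit that says whether another level follows.

The agent outputs $g_{z_0}(w)+3\sum_{k\le J}v_{k,i_k(z)}(w)$. By (5), its mean given $z$ is $g_z(w)$. Its distance from $g_{z_0}(w)$ is at most $3J$. ∎

## V. Tracking the data distribution ($\mathtt{Track}$)

By Remark 1, the variance of unbiased fixed-length quantizers must grow with $h$. To remove this dependence, the agent keeps a weight for each symbol of a fine level. Only a few symbols can have large weight, so hashing estimates their contribution to the gradient. The contribution of the other symbols is predicted from the weights, after these have been fitted to a low-dimensional sketch.

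Fix an alphabet $\mathcal I$ with unknown symbol distribution $p$. Write

$$\Delta=\Big\{a\in\mathbb R_+^{\mathcal I}:\sum_ia_i\le1\Big\},\qquad \mathrm{KL}(x\|a)=\sum_i\Big(x_i\ln\frac{x_i}{a_i}-x_i+a_i\Big).$$

In round $t\in[T]$ there are vectors $v_{t,i}\in\mathbb R^h$ of norm at most 1, determined by the earlier rounds. There are also $b\ge1$ nodes with fresh independent symbols drawn from $p$.

> **Algorithm 2: $\mathtt{Track}$.** The input is a threshold $\kappa\ge1/|\mathcal I|$. Set $\Lambda=1+\ln(\kappa|\mathcal I|)$, $\lambda=\sqrt{\Lambda r/T}$ and $a_{1,i}=1/|\mathcal I|$. In round $t$:
> 1. Let $H_t=\{i:a_{t,i}>\kappa\}$. Let $U_t$ be the matrix with columns $U_{t,i}=v_{t,i}\mathbf 1\{i\notin H_t\}$.
> 2. Draw a shared $r\times h$ matrix $S_t$ with independent $N(0,1/r)$ entries.
> 3. A node with symbol $i$ sends $S_tU_{t,i}$ by Lemma 2(3), using randomness independent of the other nodes. Let $\bar y_t$ be the average of the $b$ decoded vectors.
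> 4. Let $a_{t+1}$ minimize $\mathrm{KL}(a\|a_t)+\lambda\|S_tU_ta-\bar y_t\|$ over $a\in\Delta$. Output $\widehat m_t=U_ta_{t+1}$.

The following guarantee, proved in Appendix C, does not involve $h$.

**Lemma 4.** *The set $H_t$ is determined before round $t$ and has at most $1/\kappa$ elements. Moreover,*

$$\frac1T\sum_{t=1}^T\mathbb E\Big\|\widehat m_t-\sum_{i\notin H_t}p_iv_{t,i}\Big\|\le C\Big(\frac1{\sqrt b}+\sqrt{\frac\Lambda{rT}}+\frac1{T^{3/4}}\Big).$$

## VI. The minimax rate

Combining $\mathtt{MultiQ}$ with $\mathtt{Track}$ gives the upper bound in our main theorem (Appendix D). The lower bound is proved in Appendix E.

**Theorem 3.** *For all $d\ge3$ and all $h,r,n\ge1$,*

$$c\,C_zBD\sqrt{\frac{V(M_n)}n}\ \le\ \mathcal E(n,d,h,r)\ \le\ C\,C_zBD\sqrt{\frac{V(M_n)}n}+C\,\frac{C_wD^2\log(2n)}n.$$

*The lower bound holds already for losses that are affine in $w$ and for empirical distributions of finite datasets.*

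The two sides agree up to a universal constant whenever $C_wD\le C_zB\sqrt n/\log(2n)$.

**Corollary 1.** *Let $h\ge2d$ and $n\ge2$, and let $r^\star$ be given by (2).*

1. *If $r\ge r^\star$, then $V(M_n)\le19$, so the rate $O(1/\sqrt n)$ is achievable.*
2. *If $r\le r^\star-jd$ with $j\ge0$, then $\mathcal E\ge c\,2^jC_zBD/\sqrt n$.*

*Proof.* Put $x=h/d$, $\rho=r/d$ and $\mu=\min\{x/\log x,\sqrt{n/\log n}\}$. Then

$$M_n=\min\{x/\rho,\sqrt{n/\rho},n\},\qquad V(M_n)-1=(M_n/\mu)^{1-2/d}\,4^{(r^\star-r)/d}.$$

In case 1 we have $\rho\ge\frac16\log\mu$. Recall that $y/\log y\ge y^{1/3}$ for $y\ge2$. If $\mu=x/\log x$, then $\rho\ge\frac1{18}\log x$, and so $M_n\le18\mu$. Otherwise $\rho\ge\frac1{36}\log n$, and so $M_n\le6\mu$.

In case 2 we have $\rho\le\log\mu\le\min\{\log x,\log n\}$. Hence $M_n\ge\mu$ and $V(M_n)\ge4^j$. ∎

Letting $n\to\infty$ in part 1 gives $V(h/r)\le19$ at the budget listed for $\mathtt{MultiQ}$ in Table I.

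## Appendix A. Convergence theorems

For non-convex risks we use the following result of Ghadimi and Lan [18]. Let $L$ be $C_w$-smooth on $\mathbb R^h$, with $L(w_1)-\inf L\le D_0$. Run SGD with unbiased gradients of variance at most $\sigma^2$ and step size $\min\{1/C_w,\ \sigma^{-1}\sqrt{2D_0/(nC_w)}\}$. Then

$$\frac1n\sum_{t=1}^n\mathbb E\|\nabla L(w_t)\|^2\le2\sigma\sqrt{2C_wD_0/n}+2C_wD_0/n.$$

*Proof of Lemma 1.* Let $\alpha_t=2/(t+1)$ and $\eta=(4C_w+\sigma T^{3/2}/D)^{-1}$. Start from $x_0=w_0\in\mathcal W$. With $\widehat g_t$ the vector received in round $t$ and $\Pi_{\mathcal W}$ the Euclidean projection, set

$$y_t=(1-\alpha_t)w_{t-1}+\alpha_tx_{t-1},\quad x_t=\Pi_{\mathcal W}(x_{t-1}-\eta t\,\widehat g_t),\quad w_t=(1-\alpha_t)w_{t-1}+\alpha_tx_t.$$

Let $w^*$ minimize $L$, and put $R_t=\frac{t(t+1)}2(L(w_t)-L(w^*))$. Since $w_t-y_t=\alpha_t(x_t-x_{t-1})$, smoothness and convexity at $y_t$ give

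$$R_t\le R_{t-1}+t\langle\nabla L(y_t),x_t-w^*\rangle+C_w\|x_t-x_{t-1}\|^2.$$

Substitute $\nabla L(y_t)=\widehat g_t-\xi_t-e_t$ and use

$$\begin{aligned}
t\langle\widehat g_t,x_t-w^*\rangle&\le\tfrac1{2\eta}\big(\|x_{t-1}-w^*\|^2-\|x_t-w^*\|^2-\|x_t-x_{t-1}\|^2\big),\\
-t\langle\xi_t,x_t-w^*\rangle&\le-t\langle\xi_t,x_{t-1}-w^*\rangle+\eta t^2\|\xi_t\|^2+\tfrac1{4\eta}\|x_t-x_{t-1}\|^2,\\
-t\langle e_t,x_t-w^*\rangle&\le TD\|e_t\|.
\end{aligned}$$

The total coefficient of $\|x_t-x_{t-1}\|^2$ is nonpositive, and $\langle\xi_t,x_{t-1}-w^*\rangle$ has mean zero. Summing over $t$ gives

$$\mathbb ER_T\le D^2/(2\eta)+\eta\sigma^2T^3+TD\sum_t\mathbb E\|e_t\|.$$

Dividing by $T(T+1)/2\ge T^2/2$ proves the lemma. ∎

## Appendix B. Proof of Lemma 2

**1) Bounded vectors.** Share independent $\gamma_1,\dots,\gamma_r\sim N(0,I_h)$. The node sends conditionally independent signs $\epsilon_l$ with conditional means $\|v\|\operatorname{sign}\langle\gamma_l,v\rangle$. The agent outputs

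$$Q=\sqrt{\pi/2}\;\frac1r\sum_l\epsilon_l\gamma_l.$$

By rotation invariance, $\mathbb E[\epsilon_l\gamma_l]=\sqrt{2/\pi}\,v$. The summands are independent, so $\mathbb E\|Q\|^2\le1+\pi h/(2r)$.

**2) Finite alphabets.** Share a uniformly random map $\phi$ from the alphabet to $[2^r]$. The node sends $\phi(i)$, and the agent outputs

$$\sum_{j\in H}v_j\,\frac{\mathbf 1\{\phi(j)=\phi(i)\}-2^{-r}}{1-2^{-r}}.$$

If $i\in H$, the coefficient of $v_i$ is 1. Given $\phi(i)$, the other coefficients are independent, with mean zero and variance $1/(2^r-1)\le2^{1-r}$.

**3) Unbounded vectors.** For $x\ne0$, form the signs $\epsilon_l$ and the vector $Q$ of part 1 for $x/\|x\|\in\mathbb R^r$. Then $\mathbb E\|Q\|^2\le3$. Replacing $\gamma_1$ by $-\gamma_1$ flips $\epsilon_1$ and leaves $Q$ unchanged. Thus $\epsilon_1$ is a fair sign independent of $Q$.

Share also an independent $R>0$ with density $(1+R)^{-2}$. The node sends the flag $f=\mathbf 1\{R<\|x\|,\ \epsilon_1=1\}$ together with $\epsilon_2,\dots,\epsilon_r$. If $x=0$ it sets $f=0$. The agent knows $Q$ whenever $f=1$, and outputs $2f(1+R)^2Q$. The mean is $\|x\|\,\mathbb EQ=x$. The second moment is at most

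$$6\int_0^{\|x\|}(1+R)^2\,dR\le2(1+\|x\|)^3.\qquad∎$$

## Appendix C. Proof of Lemma 4

We use Gordon's Gaussian min-max theorem ([19, Lemma 3.1]; see also [20, Theorem I.1]), integrated over its threshold. Let $\Gamma\in\mathbb R^{r\times h}$, $\gamma_0\in\mathbb R$, $\gamma\in\mathbb R^r$ and $\gamma'\in\mathbb R^h$ have independent standard normal entries. For compact $\mathcal K\subset\mathbb R^h$ and continuous $f$,

$$\mathbb E\min_{e\in\mathcal K}\big[\|\Gamma e\|+\gamma_0\|e\|+f(e)\big]\ \ge\ \mathbb E\min_{e\in\mathcal K}\big[\|\gamma\|\|e\|+\langle\gamma',e\rangle+f(e)\big]. \tag{6}$$

The next lemma shows that a sketch detects the error of every weight vector that is close to a given one.

**Lemma 5.** *Let $U$ have columns of norm at most 1, let $p\in\Delta$, and let $a\in\Delta$ have positive entries. Let $S$ be an $r\times h$ matrix with independent $N(0,1/r)$ entries. Then for $\lambda>0$,*

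$$\mathbb E\max_{x\in\Delta}\Big[\tfrac34\lambda\|U(x-p)\|-\lambda\|SU(x-p)\|-\mathrm{KL}(x\|a)\Big]\le\frac{6\lambda^2}r.$$

*Proof.* Put $\rho=\lambda/\sqrt r$, $\mathcal K=U(\Delta-p)$ and $e_0=U(a-p)$. For $e\in\mathcal K$ let

$$\varphi(e)=\min\{\mathrm{KL}(x\|a):x\in\Delta,\ U(x-p)=e\}.$$

This function is finite, convex and lower semicontinuous on a polytope, and hence continuous.

For positive $x\in\Delta$, Cauchy–Schwarz gives $\sum_iu_i^2/x_i\ge\|u\|_1^2$ for every $u$. This bounds the Hessian of $\mathrm{KL}(\cdot\|a)$ from below, so $\mathrm{KL}(x\|a)\ge\frac12\|x-a\|_1^2$ on $\Delta$. Consequently $\varphi(e)\ge\frac12\|e-e_0\|^2$.

Since $\mathbb E\|\gamma\|\ge\sqrt{2r/\pi}\ge\frac34\sqrt r$, it suffices to prove

$$\mathbb E\min_{e\in\mathcal K}\big[\rho\|\Gamma e\|-\rho\|e\|\,\mathbb E\|\gamma\|+\varphi(e)\big]\ge-6\rho^2.$$

Add and subtract $\rho\gamma_0\|e\|$, and split $\varphi$ into three equal parts. A minimum of a sum is at least the sum of the minima. Together with (6), this shows that the left side is at least

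$$\mathbb E\min_e\Big[\frac\varphi3-\rho\gamma_0\|e\|\Big]+\mathbb E\min_e\Big[\frac\varphi3+\rho(\|\gamma\|-\mathbb E\|\gamma\|)\|e\|\Big]+\mathbb E\min_e\Big[\frac\varphi3+\rho\langle\gamma',e\rangle\Big]. \tag{7}$$

For every real $\xi$,

$$\frac{\varphi(e)}3+\rho\xi\|e\|\ \ge\ \rho\xi\|e_0\|+\frac{\|e-e_0\|^2}6-\rho|\xi|\|e-e_0\|\ \ge\ \rho\xi\|e_0\|-\frac32\rho^2\xi^2.$$

Both $-\gamma_0$ and $\|\gamma\|-\mathbb E\|\gamma\|$ have mean zero and variance at most 1. Each of the first two terms of (7) is therefore at least $-\frac32\rho^2$.

The third term equals $-\frac13\mathbb E\max_{x\in\Delta}[\langle u,x-a\rangle-\mathrm{KL}(x\|a)]$, where $u=-3\rho U^{\mathsf T}\gamma'$. Write $a=m\bar a$ and $x=m'\bar x$, with probability vectors $\bar a,\bar x$ and masses $m,m'\le1$. The expression in brackets is at most

$$m'\big[\langle u,\bar x-\bar a\rangle-\mathrm{KL}(\bar x\|\bar a)\big]+(m'-m)\langle u,\bar a\rangle-\tfrac12(m'-m)^2.$$

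By the Gibbs variational formula, this is at most

$$\Big(\ln\sum_i\bar a_ie^{u_i}-\langle u,\bar a\rangle\Big)+\tfrac12\langle u,\bar a\rangle^2,$$

where we used that the term in parentheses is nonnegative. Each $u_i$ is a centered Gaussian of variance at most $9\rho^2$. By Jensen's inequality, the last display has expectation at most $9\rho^2$. The third term of (7) is thus at least $-3\rho^2$. ∎

*Proof of Lemma 4.* The claims about $H_t$ follow from $a_t\in\Delta$. Put $e_t=U_t(a_{t+1}-p)$, which is the error to be bounded.

**1) Noise in the sketch.** Given the earlier rounds, $\mathbb E\|S_tU_{t,i}\|^4\le1+2/r\le3$. Given also $S_t$, the decoded vectors are independent with mean $S_tU_tp$. By Lemma 2(3),

$$\mathbb E\|\bar y_t-S_tU_tp\|^2\le2(1+3^{1/4})^3/b\le25/b.$$

**2) One round.** The minimizer $a_{t+1}$ has positive entries, because $x\ln x$ has slope $-\infty$ at zero. Its optimality gives the three-point inequality

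$$\lambda\|S_tU_ta_{t+1}-\bar y_t\|+\mathrm{KL}(a_{t+1}\|a_t)\le\lambda\|S_tU_tp-\bar y_t\|+\mathrm{KL}(p\|a_t)-\mathrm{KL}(p\|a_{t+1}).$$

By the triangle inequality, the first norm is at least $\|S_te_t\|-\|S_tU_tp-\bar y_t\|$. Now apply Lemma 5 conditionally on the earlier rounds. That lemma is uniform in $x$, so it covers $x=a_{t+1}$. We obtain

$$\tfrac34\lambda\,\mathbb E\|e_t\|\le\frac{10\lambda}{\sqrt b}+\frac{6\lambda^2}r+\mathbb E\big[\mathrm{KL}(p\|a_t)-\mathrm{KL}(p\|a_{t+1})\big]. \tag{8}$$

**3) Growth of the weights.** The optimality conditions give a vector $\theta_t$ with $\|\theta_t\|\le1$ and a multiplier $\mu_t\ge0$ such that

$$a_{t+1,i}=a_{t,i}\exp\big(-\lambda\langle\theta_t,S_tU_{t,i}\rangle-\mu_t\big).$$

Let $R_i=\max_t\|S_tU_{t,i}\|$. The fourth-moment bound in step 1 gives $\mathbb ER_i\le(3T)^{1/4}$.

If $i\in H_t$, then $U_{t,i}=0$ and the weight of $i$ does not increase. If $i\notin H_t$, then $a_{t+1,i}\le\kappa e^{\lambda R_i}$. By induction, $a_{T+1,i}\le\kappa e^{\lambda R_i}$. Hence

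$$\mathbb E\big[\mathrm{KL}(p\|a_1)-\mathrm{KL}(p\|a_{T+1})\big]\le1+\mathbb E\sum_ip_i\ln\frac{a_{T+1,i}}{a_{1,i}}\le\Lambda+\lambda(3T)^{1/4}.$$

Summing (8) over $t$, dividing by $\lambda T$ and substituting $\lambda=\sqrt{\Lambda r/T}$ completes the proof. ∎

## Appendix D. Proof of the upper bound in Theorem 3

**1) Reductions.** The function $L-\ell(\cdot,z_0)$ is 2-Lipschitz, so a minimizer of $\ell(\cdot,z_0)$ has error at most $2D$. This settles the case $n<64$.

If $r>\lceil d\log n\rceil$, we use only $\lceil d\log n\rceil$ bits, for which $V(M_n)\le2$. We may therefore assume $n\ge64$ and $r\le2d\log n$.

If $M_n=h/r$, Theorem 1 applies. If $M_n=n$, then $nr\le d$, and so $2^rn\le2^{rn}\le2^d$. In that case $V(M_n)/n\ge1/4$, and the bound $2D$ suffices.

It remains to treat $M:=M_n=\sqrt{nd/r}<n$. Here

$$M^2\ge\frac n{2\log n}\ge4. \tag{9}$$

**2) The protocol.** Put

$$T=\lfloor M/2\rfloor,\qquad b=\lfloor n/M\rfloor,\qquad \kappa=(2^rM)^{-1}.$$

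Then $T\ge M/4$, $b\ge n/(2M)$ and $2bT\le n$. We run the method of Lemma 1 for $T$ rounds, using at most $2b$ samples per round.

Let $k_0$ be the least $k\ge1$ with $|\mathcal I_k|>2^rM$. Then

$$2^{-k_0}\le8(2^rM)^{-1/d},\qquad \kappa|\mathcal I_{k_0+j}|\le2^{(j+4)d}\quad(j\ge0). \tag{10}$$

The second bound follows from the minimality of $k_0$ if $k_0>1$, and from $\kappa\le1$ if $k_0=1$.

In round $t$, define a set $H_{t,k}$ and a vector $\widehat m_{t,k}$ for each level as follows.

- If $k<k_0$, let $H_{t,k}=\mathcal I_k$ and $\widehat m_{t,k}=0$.
- If $k=k_0+j$ and $b_j:=\lfloor b2^{-j-1}\rfloor\ge1$, take them from a copy of $\mathtt{Track}$. This copy uses alphabet $\mathcal I_k$, threshold $\kappa$, vectors $v_{k,i}(y_t)$, and $b_j$ samples per round.
- If $k=k_0+j$ and $b_j=0$, let $H_{t,k}=\emptyset$ and $\widehat m_{t,k}=0$.

The copies of $\mathtt{Track}$ use at most $b$ samples per round in total. Another $b$ nodes independently run $\mathtt{MultiQ}$ at $y_t$ with parameter $M$, using Lemma 2(2) with $H=H_{t,k}$ at level $k$. The gradient estimate is the average of their $b$ outputs plus $6\sum_k2^{-k}\widehat m_{t,k}$.

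**3) The error.** Since $|H_{t,k}|\le\min\{|\mathcal I_k|,2^rM\}$, Lemma 3 applies. Let $p_k$ be the distribution of $i_k(z)$. By (5), the estimate equals $\nabla L(y_t)+\xi_t+e_t$, where $\xi_t$ is centered given the earlier rounds, $\mathbb E\|\xi_t\|^2\le CV(M)/b$, and

$$e_t=6\sum_{k\ge k_0}2^{-k}\Big(\widehat m_{t,k}-\sum_{i\notin H_{t,k}}p_{k,i}v_{k,i}(y_t)\Big).$$

For $k=k_0+j$, the expected norm of the term in parentheses, averaged over $t$, is at most

$$C\Big(\frac{2^{j/2}}{\sqrt b}+\sqrt{\frac{(j+5)d}{rT}}+T^{-3/4}\Big).$$

When $b_j\ge1$, this follows from Lemma 4, (10) and $b_j\ge b2^{-j-2}$. When $b_j=0$, the norm is at most $1\le\sqrt{2^{j+1}/b}$.

Now $1/b\le2M/n$ and $d/(rT)\le4M/n$. By (9), $M^{5/2}\ge cn$, so $T^{-3/4}\le C\sqrt{M/n}$ as well. Summing over $j$ with weights $2^{-k_0-j}$ and using (10) gives

$$\frac1T\sum_t\mathbb E\|e_t\|\le C(2^rM)^{-1/d}\sqrt{M/n}\le C\sqrt{V(M)/n}.$$

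Finally, $bT\ge n/8$ and $T^2\ge n/(32\log n)$. Lemma 1 now gives the stated bound. ∎

## Appendix E. Proof of the lower bound in Theorem 3

Let $\mathcal Z$ be the unit ball and let $\mathcal W$ be the ball of radius $D/2$ about the origin. We use losses

$$\ell(w,z)=D-\langle w,F(z)\rangle,$$

where $F$ is 1-Lipschitz and $\|F\|\le1$. They are nonnegative and satisfy (3) for every $C_w\ge0$.

All distributions below have finite support. The error of a fixed protocol is continuous in their probabilities. The bounds therefore persist when $P$ is restricted to rational probabilities, that is, to finite datasets with repetitions.

**1) The sampling term.** Take $F(z)=(z_1,0,\dots,0)$. Let $z=(\pm1,0,\dots,0)$, with $\mathbb Ez_1$ equal to either $\epsilon$ or $-\epsilon$, where $\epsilon=1/(4\sqrt n)$. The divergence between the two $n$-sample laws is at most $3n\epsilon^2$. By Pinsker's inequality, their total variation distance is below $1/2$. Under one of the two laws, $\widehat w_1$ fails to have the correct sign with probability at least $1/4$, and this costs at least $\epsilon D/2$. Hence $\mathcal E\ge D/(32\sqrt n)$.

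Writing $M=M_n$, it remains to prove

$$\mathcal E\ge cD\,(2^rM)^{-1/d}\sqrt{M/n}. \tag{11}$$

**2) The hard instance.** Define

$$s=\lfloor rM\rfloor,\quad \alpha=\frac1{25}\sqrt{\frac s{nr}},\quad \tau=s\alpha^2,\quad K=10^4e^{3\tau},\quad N=\Big\lceil\frac{K2^rs}r\Big\rceil.$$

Since $rM=\min\{h,\sqrt{ndr},nr\}\ge1$, we have

$$rM/2\le s\le h,\qquad \alpha\le1/25,\qquad \tau\le d,\qquad 2Ks\le N\le2K2^rM.$$

Put $\delta=\frac12N^{-1/d}$. Because $\tau\le d$, we have $\delta\ge c(2^rM)^{-1/d}$. By a volume bound, the unit ball contains points $\zeta_1,\dots,\zeta_N$ at mutual distance at least $2\delta$.

Let $X=(x_1,\dots,x_N)$ consist of independent uniform vectors in $\{-1,1\}^s\subset\mathbb R^h$, and let $\bar x$ be their average. Set

$$F_X(z)=\sum_{i=1}^N(\delta-\|z-\zeta_i\|)_+\,\frac{x_i-\bar x}{2\sqrt s}.$$

The summands are 1-Lipschitz and vanish outside disjoint open balls, so $F_X$ is 1-Lipschitz. The protocol may depend on $X$.

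Independently of $X$, draw $\theta\in[-\alpha,\alpha]^s$ with independent coordinates of density $\alpha^{-1}\cos^2(\pi\theta_j/2\alpha)$. Put $m_j=\tanh\theta_j$ and

$$\omega(x)=\prod_{j=1}^s(1+m_jx_j),\qquad \beta(x)=\frac K{K+\omega(x)},\qquad \psi(x)=\beta(x)\omega(x),$$

where in this display $x_j$ is the $j$-th coordinate of $x$. Thus $\psi\le\min\{\omega,K\}$ is a capped exponential tilt. Write $\psi_i=\psi(x_i)$, $\beta_i=\beta(x_i)$ and $\bar\psi=\frac1N\sum_i\psi_i$. The data distribution is

$$P_\theta(\zeta_i)=\frac{\psi_i}{N\bar\psi}.$$

It suffices to bound from below the error averaged over $X$ and $\theta$.

For fixed $\theta$ and uniform $x$, the bound $\|m\|^2\le\tau$ gives

$$\mathbb E\omega=1,\qquad \mathbb E[\omega x]=m,\qquad \mathbb E\omega^2\le e^\tau,\qquad \mathbb E\omega^4\le e^{6\tau}. \tag{12}$$

Since $0\le\omega-\psi\le\omega^2/K$, we have $\mathbb E\psi\in[3/4,1]$. By Chebyshev's inequality, the event $\mathcal G=\{1/4\le\bar\psi\le2\}$ satisfies

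$$\Pr(\mathcal G^c\mid\theta)\le4e^\tau/N\le2\cdot10^{-4}/s. \tag{13}$$

**3) One message has Fisher information $O(r)$.** A deterministic encoder partitions $[N]$ into at most $2^r$ nonempty cells $A_y$. Let $\Phi(\theta,X)$ be the maximum, over all such partitions, of the trace of the Fisher information about $\theta$ in the cell index. We claim that for every $\theta$,

$$\mathbb E_X\Phi(\theta,X)\le73r. \tag{14}$$

We have $\nabla_\theta\ln\psi_i=\beta_i(x_i-m)$. The score of a cell is the conditional mean of this vector in the cell, minus its overall mean. In particular, $\Phi\le4s$. For a maximizing partition, define

$$W_y=\sum_{i\in A_y}\psi_i\beta_i,\qquad c_y=\frac1{W_y}\sum_{i\in A_y}\psi_i\beta_i(x_i-m).$$

Dropping the overall mean can only increase the second moment of the score. Since $W_y\le\sum_{i\in A_y}\psi_i$, we get

$$\Phi\le\frac1{N\bar\psi}\sum_yW_y\|c_y\|^2. \tag{15}$$

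We next round the vectors $c_y$ to a fixed finite set. Let $\mathcal C$ consist of the vectors $ju$, where $j$ is an integer in $[0,2\sqrt s]$ and $u$ lies in a $\frac12$-net of the unit sphere of $\mathbb R^s$ of size at most $5^s$. Then $|\mathcal C|\le e^{3s}$. As $\|c_y\|\le2\sqrt s$, there is $c'_y\in\mathcal C$ with $\|c_y-c'_y\|\le1+\|c_y\|/2$. Therefore

$$\sum_{i\in A_y}\psi_i\beta_i\Big(\langle c'_y,x_i-m\rangle-\frac{\|c'_y\|^2}2\Big)=\frac{W_y}2\big(\|c_y\|^2-\|c_y-c'_y\|^2\big)\ge W_y\Big(\frac{\|c_y\|^2}4-1\Big). \tag{16}$$

For a codebook $\mathbf c=(c'_y)\in\mathcal C^{2^r}$, let

$$f_{\mathbf c}(x)=\Big(\max_y\big[\langle c'_y,x-m\rangle-\tfrac12\|c'_y\|^2\big]-r\Big)_+.$$

Each summand on the left of (16) is at most $\psi_i(r+f_{\mathbf c}(x_i))$. With (15), this gives

$$\Phi\le4(1+r)+\frac4{N\bar\psi}\max_{\mathbf c}\sum_i\psi_if_{\mathbf c}(x_i). \tag{17}$$

Fix $\mathbf c$. Under the density $\omega$, the coordinates of $x$ are independent signs with mean vector $m$. Hoeffding's lemma gives $\mathbb E[\omega(e^{f_{\mathbf c}}-1)]\le2^re^{-r}\le1$. Since $\psi/K\le1$ and $\psi\le\omega$, convexity of the exponential gives

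$$\mathbb Ee^{\psi f_{\mathbf c}/K}\le1+\mathbb E\big[(\psi/K)(e^{f_{\mathbf c}}-1)\big]\le1+1/K.$$

The $x_i$ are independent, and there are at most $e^{3s2^r}$ codebooks. Hence

$$\mathbb E\max_{\mathbf c}\sum_i\psi_if_{\mathbf c}(x_i)\le K\ln\sum_{\mathbf c}\mathbb Ee^{\sum_i\psi_if_{\mathbf c}(x_i)/K}\le3Ks2^r+N\le(1+3r)N.$$

Use (17) on $\mathcal G$, and use $\Phi\le4s$ with (13) on $\mathcal G^c$. This yields $\mathbb E_X\Phi\le4(1+r)+16(1+3r)+1\le73r$, which is (14).

**4) The agent cannot align with $\theta$.** We use the van Trees inequality [21] for our prior. Let an observation take finitely many values, with probabilities that are positive and smooth in $\theta$ and with Fisher information $I(\theta)$. Then every estimator satisfies

$$\mathbb E\|\widehat\theta-\theta\|^2\ge\frac{s^2}{\mathbb E\operatorname{tr}I(\theta)+s\pi^2/\alpha^2}.$$

Condition on $X$ and on all random coins of the protocol. Each encoder is then a partition determined by the earlier messages, and the set of possible transcripts does not depend on $\theta$. By the chain rule for Fisher information, the transcript has $\operatorname{tr}I(\theta)\le n\Phi(\theta,X)$.

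Let $\widehat\theta$ be the posterior mean of $\theta$ given $X$, the coins and the transcript. The van Trees inequality, Jensen's inequality and (14) give

$$\mathbb E\|\widehat\theta-\theta\|^2\ge\frac{s^2}{73nr+s\pi^2/\alpha^2}=\frac\tau{73/625+\pi^2}\ge\frac\tau{10}.$$

Direct integration of the prior gives

$$\mathbb E\|\theta\|^2=\Big(\frac13-\frac2{\pi^2}\Big)\tau\le0.1307\,\tau,\qquad \mathbb E\|\theta\|\ge\frac{\mathbb E\|\theta\|_1}{\sqrt s}=\Big(\frac12-\frac2{\pi^2}\Big)\sqrt\tau\ge0.297\sqrt\tau.$$

Hence $\mathbb E\|\widehat\theta\|^2=\mathbb E\|\theta\|^2-\mathbb E\|\widehat\theta-\theta\|^2\le0.0307\,\tau$. The vector $u=2\widehat w/D$ has norm at most 1, and $\mathbb E\langle u,\theta\rangle=\mathbb E\langle u,\widehat\theta\rangle$. Therefore

$$\mathbb E\big[\|\theta\|-\langle u,\theta\rangle\big]\ge(0.297-\sqrt{0.0307})\sqrt\tau\ge0.12\sqrt\tau. \tag{18}$$

**5) From $\theta$ to the risk.** Let $\nu=\frac1N\sum_i\psi_i(x_i-\bar x)$. The mean of $F_X$ under $P_\theta$ is $\delta\nu/(2\sqrt s\,\bar\psi)$, so

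$$L(\widehat w)-\min_{\mathcal W}L=\frac{D\delta}{4\sqrt s\,\bar\psi}\big(\|\nu\|-\langle u,\nu\rangle\big). \tag{19}$$

We show that $\nu$ is close to $\theta$. Fix $\theta$, let $\chi=\psi-K/(K+1)$, and let $\bar\chi$ be the average of the values $\chi(x_i)$. The map $\omega\mapsto K\omega/(K+\omega)$ is 1-Lipschitz. Thus $|\chi|\le|\omega-1|$, and $\mathbb E\chi^2\le e^\tau-1\le\tau e^\tau$. Moreover,

$$\nu=\frac1N\sum_i\chi(x_i)x_i-\bar\chi\bar x,\qquad \mathbb E[\chi x]=\mathbb E[\psi x].$$

We bound the deviation of the first term by its variance, and the second term by Cauchy–Schwarz. This gives

$$\mathbb E_X\|\nu-\mathbb E[\psi x]\|\le2\sqrt{s\tau e^\tau/N}\le0.0142\sqrt\tau.$$

Next, $\omega-\psi=\omega^2/(K+\omega)$ has derivative between 0 and $2\omega/K$ in $\omega$. It therefore differs from its value at $\omega=1$ by at most $|\omega^2-1|/K$. The coordinates of $x$ are centered and orthonormal, so Bessel's inequality and (12) give

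$$\|\mathbb E[\psi x]-m\|\le\frac{\sqrt{\mathbb E(\omega^2-1)^2}}K\le\frac{\sqrt{e^{6\tau}-1}}K\le\frac{\sqrt{6\tau}}{10^4}.$$

Finally, $\|m-\theta\|\le\alpha^2\|\theta\|/3\le\sqrt\tau/1875$. Adding the three bounds gives $\mathbb E\|\nu-\theta\|\le0.015\sqrt\tau$.

The function $v\mapsto\|v\|-\langle u,v\rangle$ is nonnegative and 2-Lipschitz, and it is at most $2\sqrt\tau$ at $v=\theta$. Restrict (19) to $\mathcal G$, where $\bar\psi\le2$, and apply (13) and (18):

$$\mathcal E\ge\frac{D\delta}{8\sqrt s}\,(0.12-0.03-0.0004)\sqrt\tau\ge\frac{D\delta\alpha}{100}.$$

Since $\delta\ge c(2^rM)^{-1/d}$ and $\alpha\ge c\sqrt{M/n}$, this proves (11). Together with step 1, it proves the lower bound. ∎
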